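# On the Possible Rates for Predicting Markov Chains

Claude

*Autonomous unpublished manuscript*

## Abstract

Predicting the next sample of an unknown source is a basic task of statistical learning. Over a fixed alphabet, the minimax KL risk after $n$ samples has order $1/n$ for i.i.d. sources, $\log\log n/n$ for two-state Markov chains, and $\log n/n$ for chains with three or more states. Each rate was found by an argument tailored to its model. We ask what decides between them, and whether other models have other rates. For an arbitrary collection of $k$-state chains, started in stationarity or arbitrarily, we characterize the rate above the $1/n$ scale by a single quantity: the probability of discovering a new state late in the sample, times the logarithm of the number of ways that state can still behave. No mixing assumption is made.

From this we derive a trichotomy. Every model defined by polynomial equations and inequalities has risk $O(1/n)$, $\Theta(\log\log n/n)$, or $\Theta(\log n/n)$. For chains on a given transition graph, the rate can be read off from the way the cycles intersect. Without algebraic structure, a continuum of intermediate rates occurs.

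## 1 Introduction

Sequential data seldom come from a completely unknown mechanism. Some transitions are impossible, others share a parameter, and still others obey a constraint such as detailed balance. It is therefore natural to ask how well one can predict under each kind of prior knowledge.

A Markov chain over $[k]:=\{1,\dots,k\}$, $k\ge2$, is a pair $P=(\mu,M)$ of an initial distribution and a transition matrix. An *estimator* $\hat P$ maps the samples $X^n=X_1,\dots,X_n$ to a distribution $\hat P_{X^n}$ for the next sample. Its *prediction risk*, and the *minimax prediction risk* of a collection $\mathscr P$, are
$$
\rho_n(P,\hat P):=\mathbb E\,D_{\rm KL}\big(M(X_n,\cdot)\,\|\,\hat P_{X^n}\big),\qquad
\rho_n(\mathscr P):=\inf_{\hat P}\sup_{P\in\mathscr P}\rho_n(P,\hat P).
$$
All collections in this paper are nonempty and *shift-closed*: if $(\mu,M)\in\mathscr P$, then $(\mu M,M)\in\mathscr P$. This covers both customary settings, in which $M$ ranges over any given set and $\mu$ is either arbitrary or stationary. An estimator may discard its first sample, so $\rho_n(\mathscr P)$ is nonincreasing in $n$. It is at most $\log k$.

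For i.i.d. sources over $[k]$, the minimax risk is asymptotically $(k-1)/(2n)$ [5]. More generally, rates for i.i.d. models are governed by metric entropy [2, 14].

**Related Work.** Falahatgar, Orlitsky, Pichapati, and Suresh [7] found the rate $\log\log n/n$ for stationary two-state chains. Hao, Orlitsky, and Pichapati [10] set the goal of approximating $\rho_n(\mathscr P)$ within a constant factor for a given $\mathscr P$. For all $k$-state chains they proved a lower bound of order $k\log\log n/n$ and stated an upper bound of order $k^2\log\log n/n$. Han, Jana, and Wu [8] showed that this upper bound fails without further assumptions: for stationary chains with $3\le k\le O(\sqrt n)$, the risk is $\Theta(\frac{k^2}{n}\log\frac n{k^2})$. They also treated higher-order chains and reversible chains with a spectral gap. Han, Jiang, and Wu [9] extended their method to hidden Markov and renewal processes. Estimation on a known transition graph, under a different loss, is studied in [1].

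These results concern particular collections. The one general tool, the bound by redundancy divided by $n$ in [8], gives $\log n/n$ even for i.i.d. sources, so it cannot separate the three known rates. To our knowledge, no counterpart of the metric-entropy theory was available for this problem.

Our first result supplies one. Fix $n\ge2$. A *run* is a trajectory that is stopped, before each step, with probability $1/n$. Let $g_x\in[1,n]$ be the expected number of visits to $x$ by a run started at $x$. A run that visits $x$ reveals $g_x$ up to a constant factor, and each $\sqrt{M(x,z)}$ up to about $g_x^{-1/2}$. We record this information in the *cell* of $x$,
$$
c_x(M):=\Big(j,\ \big(\lfloor 2^j\sqrt{M(x,z)}\rfloor\big)_{z\in[k]}\Big),\qquad j:=\lfloor\log_4 g_x\rfloor,
$$
and call $j$ its *level*.

Let $U$ be a run started from $\mu$, and let $V$ be a second run started where $U$ ends. For $A\subset[k]$ and $y\notin A$, put
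$$
s_n(P;A,y):=\Pr(U\text{ visits exactly the states in }A,\text{ and }V\text{ visits }y).
$$
Chains $P_1,\dots,P_N\in\mathscr P$ form a *$w$-family* for $(A,y)$ if they have the same cell at each $x\in A$, have pairwise different cells at $y$, and all satisfy $s_n(P_i;A,y)\ge w$. The *surprise entropy* of $\mathscr P$ is
$$
H_n(\mathscr P):=\sup\{w\log N:\ 0<w\le1,\ \mathscr P\text{ contains a $w$-family of size }N\},
$$
with $\sup\emptyset=0$.

**Theorem 1.** *There is a constant $C$, depending only on $k$, such that for every $\mathscr P$ and every integer $n\ge2$,*
$$
\frac1C\Big(1+\max_{2\le m\le n}H_m(\mathscr P)\Big)\le 1+\max_{2\le m\le n}m\rho_m(\mathscr P)\le C\Big(1+\max_{2\le m\le n}H_m(\mathscr P)\Big).
$$
*Moreover, $\rho_n(\mathscr P)\le C(1+H_n(\mathscr P))/n$. If $H_n(\mathscr P)=\Theta(f(n))$ for a nondecreasing unbounded $f$, then $\rho_n(\mathscr P)=\Theta(f(n)/n)$.*

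A collection is *semialgebraic* if it is defined by a finite Boolean combination of polynomial equations and inequalities in $(\mu,M)$. Examples include reversible, doubly stochastic, and low-rank chains, higher-order and context-tree models viewed as chains on blocks, and chains with tied or rationally parametrized entries. Our main result is that the three known rates exhaust the possibilities for such models.

**Theorem 2.** *Every semialgebraic collection satisfies exactly one of*
$$
\rho_n(\mathscr P)=O\Big(\frac1n\Big),\qquad
\rho_n(\mathscr P)=\Theta\Big(\frac{\log\log n}{n}\Big),\qquad
\rho_n(\mathscr P)=\Theta\Big(\frac{\log n}{n}\Big).
$$
*In the first case the risk is $\Theta(1/n)$ whenever infinitely many irreducible matrices occur in $\mathscr P$. If the defining polynomials have rational coefficients, an algorithm decides which case holds.*

When the prior knowledge is a list of permitted transitions, the criterion becomes combinatorial. A *cycle* is a simple directed cycle, possibly a loop. Two cycles *meet* if they share a vertex.

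**Theorem 3.** *Let $\Gamma$ be a strongly connected directed graph on $[k]$ that is not a single cycle. Let $\mathscr P$ consist of all chains whose transitions follow edges of $\Gamma$, with either arbitrary or stationary initial distributions. Then $\rho_n(\mathscr P)$ is*

1. *$\Theta(1/n)$, if every two cycles meet;*
2. *$\Theta(\log n/n)$, if some cycle is disjoint from two distinct cycles that meet each other;*
3. *$\Theta(\log\log n/n)$, otherwise.*

This identifies exactly the strongly connected graphs on which the dependence on $n$ stated in [10] is correct.

The gaps between the three rates come from the algebraic structure. Compactness alone does not produce them.

**Theorem 4.** *Let $f\ge1$ be nondecreasing and unbounded, with $f(2n)\le f(n)+O(1)$. Some compact collection of three-state chains has $\rho_n(\mathscr P)=\Theta(f(n)/n)$.*

Section 2 introduces a coding problem and two properties of cells. Sections 3 and 4 describe the lower bound and the estimator behind Theorem 1. Sections 5 and 6 give the criteria and constructions for Theorems 2 and 3. Section 7 presents examples and proves Theorem 4, and Section 8 concludes. The remaining proofs are in Sections 9 to 11.

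## 2 Definitions and Notation

Logarithms are natural unless a base is shown, and $q:=1-1/n$. Positive constants $c,C$ may change from line to line. They depend only on $k$, except where we say otherwise. Constants in $O$, $\Omega$, and $\Theta$ may depend on $\mathscr P$. We omit $\mathscr P$ from the notation when it is fixed.

### 2.1 Coding the second run

For a path $u=(u_0,\dots,u_t)$, let $A(u)$ be the set of states it visits. A run started at $u_0$ equals $u$ with probability
$$
W_M(u):=\frac{q^t}{n}\prod_{i=1}^tM(u_{i-1},u_i).
$$
A *code* $Q$ assigns to every path $u$ a distribution $Q(\cdot|u)$ on the paths that start at the last state of $u$. It is *positive* if every such path has positive probability. Its regret and the minimax regret are
$$
R_n(P,Q):=\mathbb E\log\frac{W_M(V)}{Q(V|U)},\qquad R_n(\mathscr P):=\inf_Q\sup_{P\in\mathscr P}R_n(P,Q).
$$
Regret conditioned on a training sample is a familiar notion [4, 11]. Here it measures the information gained by doubling the sample, and it is tied to prediction in both directions.

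**Lemma 1.** *Let $n\ge2$ be an integer.*

*(a) $R_n(\mathscr P)\le\sum_{t\ge1}\frac{q^t}{n}\,t\rho_t(\mathscr P)$.*

*(b) Every positive code $Q$ determines an estimator $\hat P$ such that, for every collection $\mathscr P$,*
$$
\sup_{P\in\mathscr P}\rho_n(P,\hat P)\le\frac{8k}{n}\sup_{P\in\mathscr P}R_n(P,Q).
$$

### 2.2 More on cells

The number of possible cells at a state with $g_x\le G$ is at most
$$
(1+\log_4G)(1+\sqrt G)^k.\tag{1}
$$
Taking $G=n$ shows that $H_n\le C\log n$ for every collection.

We *decode* a vector $(j,\ell)\in\mathbb Z\times\mathbb Z^k$ into the distribution on $[k]$ proportional to $(|\ell_z|+1)^2$. Let $\tilde M$ be the matrix whose row $x$ is decoded from $c_x(M)$. Note that $W_{\tilde M}(u)$ depends only on the cells of the states in $A(u)$.

The next two lemmas say that a run and the cells of its visited states carry the same information about the chain, up to a constant. Both hold for a run $Y$ of any matrix $M$ from any starting state.

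**Lemma 2.** $\mathbb E\log\big(W_M(Y)/W_{\tilde M}(Y)\big)\le12k^2$.

**Lemma 3.** *For every path $u$ and $x\in A(u)$ there is a distribution $\Phi_x(\cdot|u)$ on $\mathbb Z\times\mathbb Z^k$, not depending on $M$, such that*
$$
\mathbb E\Big[\mathbf 1\{x\in A(Y)\}\log\frac1{\Phi_x(c_x(M)|Y)}\Big]\le C.
$$

## 3 General collections: lower bound

Consider a chain drawn uniformly from a $w$-family of size $N$. With probability at least $w$, the first run visits exactly $A$ and the second discovers $y$. On this event the first run says little about which chain was drawn, because the cells on $A$ agree. The second run nearly identifies the chain, because the cells at $y$ differ. Every code must pay for these $\log N$ nats.

**Lemma 4.** $R_n(\mathscr P)\ge H_n(\mathscr P)-C$.

## 4 General collections: upper bound

Fix $A$, a state $y\notin A$, and cells $c_A=(c_x)_{x\in A}$. List the cells at $y$ of all chains in $\mathscr P$ that have cells $c_A$ on $A$. The list is finite by (1). Give each listed cell a weight, the supremum of $s_n(P;A,y)$ over those of these chains that have it. Sort the list by nonincreasing weight.

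Given the first run $u$, with $A=A(u)$, the code $Q^*(\cdot|u)$ is the law of the path generated as follows.

1. For $x\in A$, draw $c_x$ independently from $\Phi_x(\cdot|u)$.
2. For $y\notin A$, draw $c_y$ independently, giving probability $1/(2r^2)$ to the $r$th cell in the list for $(A,y,c_A)$. Assign the remaining probability arbitrarily.
3. Decode the $k$ cells into a transition matrix, and generate a run of it from the last state of $u$.

Decoded rows have no zeros, so $Q^*$ is positive. Quantizing parameters at their statistical resolution is the idea of two-part coding [13]. The additional ingredients here are the conditioning on the old cells and the ranking by surprise probability.

**Lemma 5.** *For every $P\in\mathscr P$, $R_n(P,Q^*)\le C(1+H_n(\mathscr P))$.*

Lemma 1(b) turns $Q^*$ into the estimator of Theorem 1.

The construction also adapts to the collection. Given $\mathscr P_1,\mathscr P_2,\dots$, mix their codes with weights $1/(i(i+1))$. This raises the regret on $\mathscr P_i$ by at most $\log(i(i+1))$. A single estimator therefore has risk at most $C(1+\log i+H_n(\mathscr P_i))/n$ on every $\mathscr P_i$. In particular, the rates in Theorem 3 can be attained without knowing $\Gamma$.

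## 5 Semialgebraic collections

Cells at a newly discovered state can differ in their levels, or in their rows within a level. We measure each kind of freedom by a semialgebraic function.

Let $n\ge2$ and $K\ge1$ be real. Given $P=(\mu,M)\in\mathscr P$ and $(A,y)$, let $\mathscr N$ be the set of $P'=(\mu',M')\in\mathscr P$ such that $s_n(P';A,y)\ge1/K$ and
$$
\frac14\le\frac{g'_x}{g_x}\le4,\qquad g_x\Big(\sqrt{M'(x,z)}-\sqrt{M(x,z)}\Big)^2\le4\qquad(x\in A,\ z\in[k]).\tag{2}
$$
Here $g'_x$ refers to $M'$. For $h\ge1$ and $z\in[k]$, consider the subsets of the line
$$
\mathcal G:=\{g'_y:P'\in\mathscr N\},\qquad
\mathcal R_{h,z}:=\big\{\sqrt{M'(y,z)}:P'\in\mathscr N,\ h\le g'_y<4h\big\}.
$$
Define
$$
a(n,K):=\sup\{\beta/\alpha:[\alpha,\beta]\subset\mathcal G\},\qquad
b(n,K):=\sup\{1+\sqrt h\,(\beta-\alpha):[\alpha,\beta]\subset\mathcal R_{h,z}\}.
$$
The suprema range over $\alpha\le\beta$ and over all $P,A,y,h,z$. An empty supremum is taken to be $1$.

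**Lemma 6.** *Let $\mathscr P$ be semialgebraic.*

1. *If $b(\cdot,K)$ is unbounded for some $K$, then $H_n=\Theta(\log n)$.*
2. *If not, but $a(\cdot,K)$ is unbounded for some $K$, then $H_n=\Theta(\log\log n)$.*
3. *Otherwise $H_n=O(1)$.*

The largest rate thus arises when a newly discovered state has a row that must still be estimated finely. The middle rate arises when essentially only the order of magnitude of its number of visits is unknown. There are about $\log n$ such orders, and naming one costs $\log\log n$.

## 6 Transition graphs

For the lower bounds we use a slow exit from one part of the graph into another, a device that goes back to [7, 8, 10]. Let $Z$ be a cycle of $\Gamma$. Let $S$ be a subgraph vertex-disjoint from $Z$ that is either a cycle or the union of two distinct cycles that meet. We use the same letters for their vertex sets.

Let $M^\Gamma$ be the simple random walk on $\Gamma$, and let $M^Z$ be the deterministic motion around $Z$. Let $M^S$ be any transition matrix supported on $S$ that gives each edge of $S$ probability at least $1/4$. For $p\in[1/n,1/2]$, set
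$$
M(x,\cdot):=\begin{cases}
(1-\frac1n)M^Z(x,\cdot)+\frac1nM^\Gamma(x,\cdot),&x\in Z,\\
(1-p)M^S(x,\cdot)+pM^\Gamma(x,\cdot),&x\in S,\\
M^\Gamma(x,\cdot),&\text{otherwise.}
\end{cases}\tag{3}
$$
This matrix is irreducible. Let $P$ be its stationary chain.

**Lemma 7.** *For $n\ge C$, $x\in Z$, and $y\in S$,*
$$
s_n(P;Z,y)\ge c,\qquad g_x\ge cn,\qquad c/p\le g_y\le C/p.
$$

The upper bounds rest on the observation that a state discovered late can be revisited often only along cycles that avoid the states seen earlier.

**Lemma 8.** *Let $P$ be any chain on $\Gamma$ with $s_n(P;A,y)\ge1/K$, and let $n>kK$. Then $A$ contains a cycle of $\Gamma$. Moreover, a run started at $y$ returns to $y$ before visiting $A$ with probability at least $1-K/g_y$.*

## 7 Examples

Inspecting cycles in Theorem 3 gives the following orders for $n\rho_n$.

| Model | Order $1$ | Order $\log\log n$ | Order $\log n$ |
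|---|---|---|---|
| All $k$-state chains | | $k=2$ | $k\ge3$ |
| No self-transitions | $k=3$ | $k=4$ | $k\ge5$ |
| Birth-and-death chains without holding | $k=3$ | $k=4$ | $k\ge5$ |
| Stay or advance around a ring | | all $k\ge2$ | |
| Advance along a path or reset to its first state | all $k\ge2$ | | |

The first row recovers the dependence on $n$ in [7, 8]. The last two rows show that models with nearly the same number of parameters can have different rates.

*Proof of Theorem 4.* For an infinite compact set $F\subset[1/4,3/4]$, take all initial distributions and all matrices
$$
\begin{bmatrix}1-\lambda&\lambda&0\\0&\theta&1-\theta\\0&\theta&1-\theta\end{bmatrix},\qquad\lambda\in[0,1],\ \theta\in F.
$$
Let $N_n$ be the least number of intervals of length $n^{-1/2}$ that cover $F$. Since $g_2,g_3\in[n/4,n]$, each of states $2$ and $3$ has $\Theta(N_n)$ possible cells. State $1$ cannot be visited by $V$ unless $U$ visits it. Hence $H_n=O(\log N_n)$.

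Now start at state $1$ with $\lambda=1/n$. The cell at $1$ does not depend on $\theta$, and $s_n(P;\{1\},2)\ge c$. Thus $H_n=\Theta(\log N_n)$.

Rescale $f$ so that $f(16n)\le f(n)+1$, and set
$$
I:=\{i\ge1:\lfloor f(16^i)\rfloor>\lfloor f(16^{i-1})\rfloor\},\qquad
F:=\Big\{\tfrac14+\sum_{i\in I}\epsilon_i4^{-i}:\epsilon_i\in\{0,1\}\Big\}.
$$
Then $\log_2N_n=|I\cap[1,\log_{16}n]|+O(1)=f(n)+O(1)$. Theorem 1 completes the proof. ∎

## 8 Conclusions

Prediction for a collection of Markov chains is slower than the parametric rate only because new states can be discovered late. Surprise entropy quantifies this effect for every collection. For semialgebraic collections it leaves three possible rates, and for transition graphs the cycles determine which one applies.

Our results are for fixed $k$. The constant in Theorem 1 is exponential in $k$, rates below $1/n$ are not resolved, and we make no claim that the estimator is computationally efficient. It would be interesting to find a version with universal constants, and to classify the rates under other $f$-divergences or for hidden Markov models.

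## 9 General collections: proofs

### 9.1 Prediction and coding

*Proof of Lemma 1.* Realize the two runs as consecutive pieces of one trajectory:
$$
U=(X_1,\dots,X_{T+1}),\qquad V=(X_{T+1},\dots,X_{T+T'+1}).
$$
Here $T,T'$ are independent of each other and of the trajectory, and each equals $t\ge0$ with probability $q^t/n$. The step $X_t\to X_{t+1}$ belongs to $V$ exactly when one of the events
$$
\{T=i,\ T'\ge t-i\},\qquad0\le i<t,
$$
occurs. These events are disjoint, and each has probability $q^t/n$.

(a) For each $t$, take an estimator with worst-case risk at most $\rho_t+\epsilon/t$. Let the code stop with probability $1/n$ before each step. Otherwise it draws the next state from the appropriate estimator, applied to all samples so far. By the chain rule, its regret is at most $\sum_t(tq^t/n)(\rho_t+\epsilon/t)$. Let $\epsilon\to0$.

(b) For $0\le i<t$, define an estimator $Q_{i,t}$ on $t$ samples as follows. Given $x^t$, take $u=(x_1,\dots,x_{i+1})$. Under $Q(\cdot|u)$, condition the second run to begin with $(x_{i+1},\dots,x_t)$ and not stop there, and output the law of its next state.

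Apply the chain rule to the regret and drop the nonnegative terms for the stopping decisions. Since $q^n\ge1/4$,
$$
R_n(P,Q)\ge\sum_{0\le i<t}\frac{q^t}{n}\rho_t(P,Q_{i,t})\ge\frac1{4n}\sum_{0\le i<t\le n}\rho_t(P,Q_{i,t}).\tag{4}
$$
As in [8, 14], we average estimators over sample sizes. Let $\hat P$ be the mean of the $n(n+1)/2$ estimators $Q_{i,t}$ with $t\le n$, each applied to the last $t$ samples. By convexity,
$$
\rho_n(P,\hat P)\le\frac{2}{n(n+1)}\sum_{0\le i<t\le n}\rho_t\big((\mu M^{n-t},M),Q_{i,t}\big).
$$
We remove the dependence of the initial distribution on $t$ using maximal probabilities, as in [12, Lemma 2.1]. For each state $x$, let $\mu_x$ be one of $\mu,\mu M,\dots,\mu M^{n-1}$ that gives $x$ the most mass. Then $\mu M^{n-t}\le\sum_x\mu_x$ coordinatewise, and each $(\mu_x,M)$ belongs to $\mathscr P$.

Risk is linear in the initial distribution, with nonnegative coefficients. Applying (4) to the $k$ chains $(\mu_x,M)$ therefore proves (b). ∎

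### 9.2 Cells and runs

*Proof of Lemma 2.* Fix $x$, with cell $(j,\ell)$. Put $\alpha_z=\sqrt{M(x,z)}$ and $\beta_z=2^{-j}(\ell_z+1)$, so that $0<\beta_z-\alpha_z\le2^{-j}$. The decoded row is proportional to $\beta_z^2$. Using $\log r\le r-1$ twice,
$$
\begin{aligned}
D_{\rm KL}(M(x,\cdot)\|\tilde M(x,\cdot))
&=\sum_z2\alpha_z^2\log\frac{\alpha_z}{\beta_z}+\log\sum_z\beta_z^2\\
&\le\sum_z\Big[2\alpha_z^2\Big(\frac{\alpha_z}{\beta_z}-1\Big)+\beta_z^2-\alpha_z^2\Big]\\
&=\sum_z(\beta_z-\alpha_z)^2\frac{\beta_z+2\alpha_z}{\beta_z}
\le3k4^{-j}\le\frac{12k}{g_x}.
\end{aligned}
$$
From any starting state, the expected number of steps out of $x$ is at most $g_x$. Apply the chain rule and sum over $x$. ∎

*Proof of Lemma 3.* Let $L$ be the number of visits of $u$ to $x$, let $L_z$ be its number of steps from $x$ to $z$, and put $\hat p_z=L_z/(qL)$. Let $\sigma$ be the distribution on $\mathbb Z$ proportional to $(1+|i|)^{-2}$. Define
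$$
\Phi_x(j,\ell\,|\,u):=\sigma\big(j-\lfloor\log_4L\rfloor\big)\prod_z\sigma\big(\ell_z-\lfloor2^j\sqrt{\hat p_z}\rfloor\big).
$$

By the strong Markov property at the first visit to $x$, it suffices to treat a run started at $x$. Then $L$ is geometric on $\{1,2,\dots\}$ with mean $g=g_x$. For $r\ge1$, both $\Pr(L\le g/r)$ and $\Pr(L\ge rg)$ are at most $1/r$. Hence
$$
\mathbb E|\log(L/g)|\le2.\tag{5}
$$
At the true cell $(j,\ell)$, this bounds the expected negative logarithm of the first factor by a constant.

Fix $z$ and put $p=M(x,z)$. If $p=0$, the factor for $z$ is $\sigma(0)$. Otherwise, $L_z-qpL$ is a sum of martingale differences, one for each visit to $x$, each with conditional variance at most $p$. Thus $\xi:=|L_z-qpL|/\sqrt{gp}$ satisfies $\mathbb E\xi^2\le1$. Since $2^j\le\sqrt g$ and $q\ge1/2$,
$$
2^j\big|\sqrt{\hat p_z}-\sqrt p\big|\le\sqrt g\,\frac{|\hat p_z-p|}{\sqrt p}\le\frac{2\xi g}{L}.
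$$
Consequently,
$$
\log\Big(1+\big|\ell_z-\lfloor2^j\sqrt{\hat p_z}\rfloor\big|\Big)\le\log2+\log(1+\xi)+|\log(L/g)|.
$$
By (5), the right side has bounded expectation. Summing over $z$ proves the lemma. ∎

### 9.3 The lower bound

*Proof of Lemma 4.* Let $P_i=(\mu_i,M_i)$, $i\in[N]$, be a $w$-family for $(A,y)$. Let $Q$ be a code with finite regret on each $P_i$. Put $E=\{(u,v):A(u)=A,\ y\in A(v)\}$, and define measures on pairs of consecutive paths by
$$
\Lambda_i(u,v):=\frac1kW_{\tilde M_i}(u)\,Q(v|u)\times
\begin{cases}\Phi_y(c_y(M_i)|v),&(u,v)\in E,\\1,&\text{otherwise.}\end{cases}
$$
Each has total mass at most one.

On $E$, the factor $W_{\tilde M_i}(u)$ does not depend on $i$. The cells at $y$ are distinct, so $\sum_i\Phi_y(c_y(M_i)|v)\le1$. Therefore $\sum_i\Lambda_i(E)\le1$, and some $i$ has $\Lambda_i(E)\le1/N$.

For this $i$, let $\mathbb P_i$ be the law of $(U,V)$, and put $s=\mathbb P_i(E)\ge w$. The log-sum inequality on $E$ and its complement gives
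$$
\mathbb E_i\log\frac{\mathbb P_i(U,V)}{\Lambda_i(U,V)}\ge s\log(sN)+(1-s)\log(1-s)\ge w\log N-\log2.
$$
On the other hand, $\mathbb P_i(u,v)=\mu_i(u_0)W_{M_i}(u)W_{M_i}(v)$. By Lemma 2 for $U$ and Lemma 3 for $V$, the left side is at most
$$
\log k+12k^2+R_n(P_i,Q)+C.
$$
Thus $\max_iR_n(P_i,Q)\ge w\log N-C$. Take the supremum over families. ∎

### 9.4 The upper bound

*Proof of Lemma 5.* Fix $P\in\mathscr P$. Let $r(A,y)$ be the rank of $c_y(M)$ in the list determined by $A$, $y$, and the cells of $M$ on $A$.

If $0<w<s_n(P;A,y)$, each of the first $r(A,y)$ cells has weight greater than $w$. Choosing a suitable chain for each gives a $w$-family of size $r(A,y)$. Hence
$$
s_n(P;A,y)\log r(A,y)\le H_n.\tag{6}
$$

In the mixture defining $Q^*(v|u)$, keep only the draws that equal the true cells on $A(u)\cup A(v)$. The remaining cells do not affect the probability of $v$, so
$$
Q^*(v|u)\ge W_{\tilde M}(v)\prod_{x\in A(u)}\Phi_x(c_x(M)|u)\prod_{y\in A(v)\setminus A(u)}\frac1{2r(A(u),y)^2}.
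$$
Take logarithms and expectations. Lemma 2 for $V$, Lemma 3 for $U$, and (6) give
$$
R_n(P,Q^*)\le C+\sum_{A}\sum_{y\notin A}s_n(P;A,y)\log\big(2r(A,y)^2\big)\le C(1+H_n).\qquad∎
$$

### 9.5 Proof of Theorem 1

Lemmas 1, 4, and 5 yield
$$
n\rho_n\le C(1+H_n),\qquad H_n\le C+\sum_{t\ge1}\frac{q^t}{n}\,t\rho_t.\tag{7}
$$
The weights $q^t/n$ sum to at most $1$, and $\sum_ttq^t/n\le n$. Since $\rho_t$ is nonincreasing, the terms with $t>n$ contribute at most $n\rho_n$. The sum in (7) is therefore at most $\log k+2\max_{2\le m\le n}m\rho_m$. This proves the stated inequalities.

Now suppose $H_n=\Theta(f(n))$, where $f$ is nondecreasing and unbounded. We may assume $f\ge1$. There are constants $c_1,C_1$, depending on $\mathscr P$ and $f$, such that $t\rho_t\le C_1f(t)$ for all $t$, and $H_n\ge c_1f(n)$ for large $n$.

Apply the second inequality in (7) with $n=Bm$, where $B=\lceil2C_1/c_1\rceil$, and split the sum at $t=m$. For large $m$,
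$$
c_1f(m)\le H_{Bm}\le C+\frac{C_1f(m)}{B}+Bm\rho_m.
$$
Hence $Bm\rho_m\ge c_1f(m)/2-C$, and so $m\rho_m=\Omega(f(m))$. ∎

## 10 Semialgebraic collections: proofs

In this section constants may depend on $\mathscr P$. We use four standard facts [3, 6].

- **(F1)** Sets and functions defined from semialgebraic sets by first-order formulas over the reals are semialgebraic. The truth of such sentences with rational coefficients is decidable.
- **(F2)** In a semialgebraic family of subsets of $\mathbb R$, every member is a union of a uniformly bounded number of intervals and points.
- **(F3)** A semialgebraic function on a half-line is either eventually zero or asymptotic at $+\infty$ to $ct^r$, with $c\ne0$ and $r$ rational.
- **(F4)** A semialgebraic surjection has a semialgebraic right inverse. A semialgebraic function of one variable is $C^1$ outside a finite set.

### 10.1 Counting cells

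*Proof of Lemma 6.* The quantity $g_x=(I-qM)^{-1}(x,x)$ is rational in $(M,n)$. Likewise, $s_n(P;A,y)$ is rational in $(P,n)$. Indeed, record the current state, the current run, and the set visited by each run. This gives a finite absorbing chain in which $s_n$ is an absorption probability, and Cramer's rule applies.

By (F1), $a$ and $b$ are semialgebraic. Both are nondecreasing in $K$. Also $a\le n$ and $b\le1+\sqrt n$.

Let $\nu(n,K)$ be the largest number of cells at $y$ that occur in a set $\mathscr N$, over all $P,A,y$. Take it to be at least $1$. We claim that
$$
H_n\le\sup_{K\ge1}\frac{\log\nu(n,K)}{K}\le H_n+C.\tag{8}
$$
Chains with the same cells on $A$ satisfy (2). A $(1/K)$-family therefore lies in the set $\mathscr N$ of any of its members, which gives the first inequality.

Conversely, (2) allows at most three levels at each $x\in A$, and boundedly many values of each coordinate within a level. So $\mathscr N$ splits into at most $C$ groups, each with fixed cells on $A$. For a maximizing $\mathscr N$, one group has at least $\nu/C$ cells at $y$. This gives the second inequality.

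Next we compare $\nu$ with $a$ and $b$. By (F2), each set $\mathcal G$ or $\mathcal R_{h,z}$ has at most $B$ components, where $B$ is independent of all parameters. Hence at most $B(2+\log_4a)$ levels occur at $y$. Taking $h=4^j$ shows that, within level $j$, each coordinate of the cell takes at most $B(1+b)$ values.

In the other direction, an interval $[\alpha,\beta]\subset\mathcal G$ meets at least $\log_4(\beta/\alpha)$ levels. A cell with $g'_y\ge h$ confines $\sqrt{M'(y,z)}$ to an interval of length at most $2/\sqrt h$. Together these observations give
$$
\max\Big\{\log_4a,\ \frac{b-1}{2}\Big\}\le\nu\le C(2+\log_4a)(1+b)^k.\tag{9}
$$

Let $\phi$ be either $a$ or $b$. If $\phi(\cdot,K)$ is unbounded for some $K$, then (F3) gives $\phi(n,K)\ge n^c$ for all large $n$. Otherwise, $K\mapsto\sup_{n\ge2}\phi(n,K)$ is finite, nondecreasing, and semialgebraic. In that case (F3) gives
$$
\phi(n,K)\le CK^C\qquad\text{for all }n\ge2,\ K\ge1.\tag{10}
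$$

We can now treat the three cases.

1. Here $b(n,K)\ge n^c$ for a fixed $K$. By (8) and (9), $H_n=\Omega(\log n)$. The matching upper bound follows from (1).
2. Here $a(n,K)\ge n^c$ for a fixed $K$, so $H_n=\Omega(\log\log n)$. Since $b$ satisfies (10) and $a\le n$, we also have $\log\nu(n,K)\le\log\log n+C\log(2K)$ for $n\ge3$. By (8), $H_n\le\log\log n+C$.
3. Here both functions satisfy (10). Thus $\log\nu(n,K)\le C\log(2K)$, and (8) gives $H_n\le C$. ∎

### 10.2 Proof of Theorem 2

The trichotomy follows from Lemma 6 and Theorem 1. The cases are distinguished by the first-order sentences
$$
\exists K\ge1\ \ \forall B\ \ \exists n\ge2:\ \phi(n,K)>B,\qquad\phi\in\{a,b\}.
$$
These can be written out from the description of $\mathscr P$, and they are decidable by (F1).

It remains to prove $\rho_n\ge c/n$ when infinitely many irreducible matrices occur. Irreducibility depends only on the support, so the irreducible members of $\mathscr P$ form a semialgebraic set. On this set some entry $M(x,y)$ takes infinitely many values, and hence all values in an interval.

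By (F4), after shrinking to a compact subinterval, there is a $C^1$ curve of irreducible chains $(\mu_\theta,M_\theta)\in\mathscr P$ with $M_\theta(x,y)=\theta$. Shrinking further, we may assume that the supports are constant along the curve. All nonzero entries are then bounded below.

Fix an interior point $\theta$ and a small $\epsilon>0$. For large $n$, let $P,P'$ correspond to $\theta$ and $\theta+\epsilon/\sqrt n$. By the chain rule, the laws of their first $n+k$ samples have KL divergence at most $C\epsilon^2$.

By irreducibility, $P(X_t=x)\ge c_0$ for some $t\in[n,n+k)$, where $c_0>0$ does not depend on $n$. For small enough $\epsilon$, Pinsker's inequality gives
$$
\sum_{x^t:\,x_t=x}\min\{P(x^t),P'(x^t)\}\ge c_0/2.
$$
On each such sequence, Pinsker's inequality also shows that the two losses of any estimator sum to at least $\epsilon^2/n$. Hence $\rho_n\ge\rho_t\ge c_0\epsilon^2/(4n)$. ∎

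## 11 Transition graphs: proofs

### 11.1 The lower bounds

*Proof of Lemma 7.* A shortest path from $S$ to $Z$, or from $Z$ to $S$, has no interior vertex in $S\cup Z$. Following such paths gives three estimates for the chain (3).

- From any state of $S$, it reaches $Z$ within $2k$ steps with probability at least $cp$.
- From any state of $Z$, it reaches $y$ within $3k$ steps with probability at least $c/n$.
- From any other state, it reaches $S\cup Z$ within $k$ steps with probability at least $c$.

Let $\pi$ be the stationary distribution. The probability of entering $Z$ at a given step equals that of leaving it, which is at most $\pi(Z)/n$. The first estimate gives $cp\,\pi(S)\le2k\pi(Z)/n$, so $\pi(S)\le C\pi(Z)$. The third bounds the mass of the other states by $C\pi(S\cup Z)$. Thus $\pi(Z)\ge c$.

With probability at least $c$, the run $U$ starts in $Z$, follows $Z$, and takes between $k$ and $n$ steps. It then visits exactly $Z$. For $0\le i<\lfloor n/(3k)\rfloor$, consider the event that $V$ follows $Z$ for $3ki$ steps and reaches $y$ within the next $3k$. These events are disjoint, and each has conditional probability at least $c/n$. Hence $s_n(P;Z,y)\ge c$.

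A run from $x\in Z$ follows $Z$ for $n$ steps with probability at least $1/16$. Therefore $g_x\ge cn$.

With probability at least $1/16$, a run from $y$ neither stops nor uses the component $M^\Gamma$ in its first $\lfloor1/p\rfloor$ steps. On this event it moves according to $M^S$, and visits $y$ in each block of $k$ steps with probability at least $c$. Together with $g_y\ge1$, this gives $g_y\ge c/p$.

Finally, with probability at least $cp$, a run from $y$ reaches $Z$ within $2k$ steps and then stops before leaving $Z$. It then visits $y$ at most $2k$ times. The number of visits is geometric with mean $g_y$, so $cp\le2k/g_y$. ∎

The rows of (3) on $Z$ do not depend on $p$ or $M^S$, and $cn\le g_x\le n$ there. The cells on $Z$ therefore take only $C$ values over the whole construction. Any $N$ of these chains with distinct cells at $y$ thus contain a $c$-family of size at least $N/C$.

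Suppose $\Gamma$ has two disjoint cycles. Take them as $Z$ and $S$, and let $p$ range over $[1/n,1/2]$. By Lemma 7, at least $c\log n$ levels occur at $y$. Thus $H_n=\Omega(\log\log n)$.

Suppose instead that $Z$ is disjoint from two distinct cycles that meet, and let $S$ be their union. Some $y\in S$ has two outgoing edges in $S$. Take $p=1/n$, and vary the $M^S$-probability of one of these edges over $[1/4,3/4]$. Since $g_y\ge cn$, at least $c\sqrt n$ cells occur at $y$. Thus $H_n=\Omega(\log n)$.

Both constructions use only stationary chains.

### 11.2 The upper bounds

*Proof of Lemma 8.* If $A$ contained no cycle, a run confined to $A$ would take fewer than $k$ steps. This has probability at most $k/n<1/K$, a contradiction.

For each $x\in A$, the run $U$ visits $x$ and avoids $y$ with probability at least $1/K$. By the strong Markov property, a run started at $x$ avoids $y$ with probability at least $1/K$.

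Let $\eta$ be the probability that a run from $y$ stops or visits $A$ before returning to $y$. Given this event, it never returns with probability at least $1/K$. The total probability of never returning is $1/g_y$. Hence $\eta\le K/g_y$. ∎

Assume that $\Gamma$ is not in case 2 of Theorem 3. Consider a $(1/K)$-family of size $N$ for $(A,y)$, with arbitrary initial distributions.

If $n\le kK$, then $g_y\le kK$ for every member. If $n>kK$ and no cycle through $y$ avoids $A$, Lemma 8 gives $g_y\le K$. In either situation, (1) gives $\log N\le C\log(2K)$. When every two cycles meet, these are the only possibilities, because $A$ contains a cycle whenever $n>kK$. So $H_n\le C$ in case 1.

In the remaining situation, $A$ contains a cycle and some cycle through $y$ avoids $A$. The latter cycle is unique, since otherwise $\Gamma$ would be in case 2. Let $y'$ follow $y$ on it.

Every return to $y$ that avoids $A$ begins with the step $y\to y'$, as one sees by erasing loops. Hence, for a member whose cell at $y$ has level $j$, Lemma 8 gives
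$$
1-M(y,y')\le K/g_y\le K4^{-j}.
$$
It follows that
$$
2^j-K\le2^j\sqrt{M(y,y')}\le2^j,\qquad 2^j\sqrt{M(y,z)}\le\sqrt K\quad(z\ne y').
$$
There are at most $(K+2)^k$ such cells at each level, so $N\le(1+\log_4n)(K+2)^k$. Therefore $H_n\le\log\log n+C$ for $n\ge3$.

### 11.3 Proof of Theorem 3

In case 2, Section 11.1 and (1) give $H_n=\Theta(\log n)$. In case 3, Sections 11.1 and 11.2 give $H_n=\Theta(\log\log n)$. Theorem 1 converts both into the claimed risks.

In case 1, $H_n=O(1)$ gives $\rho_n=O(1/n)$. Since $\Gamma$ is strongly connected and is not a single cycle, it supports infinitely many irreducible matrices. Both collections in the theorem are semialgebraic, so Theorem 2 supplies the matching lower bound. ∎
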